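\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\usepackage{times}
\def\Ib{{\mathbb I}}
\def\Ex{{\mathbb E}\,}
\def\tr{\mathop{\rm tr}}
\def\rank{\mathop{\rm rank}}
\def\dist{\mathop{\rm dist}}
\def\eopp{{\ \vrule height7pt width7pt depth0pt}\medskip}
\def\Prf{\noindent {\em Proof:}\, }
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{NEARLY BALANCED COMPLEX REALIZATIONS WITH FAST STATE UPDATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every stable minimal discrete time system with $n$ states, $m$ inputs and $d$
outputs has an exact output normal realization, in complex coordinates, that is
nearly balanced after diagonal scaling and whose $(A,C)$ stack is a short
product of Givens rotations. With $O(\epsilon^{-1/2}(m+d)n)$ rotations, the
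controllability Grammian, scaled by the Hankel singular values, has determinant
one and mean eigenvalue at most $1+\epsilon$. With
$O(\epsilon^{-1}(m+d)n\log n)$ rotations, all of its eigenvalues are within a
factor $1+\epsilon$ of one. The constants are absolute. Hence, in the
Mullis--Roberts model, where only the states are rounded, a complex realization
with update cost linear in $n$ comes within any fixed factor $1+\epsilon$ of the
minimum roundoff noise. Conversely, for some scalar systems a mean eigenvalue of
at most $1+\epsilon$ requires $\Omega(n\min\{n,\log(1/\epsilon)\})$ rotations, if
the rotations act in adjacent planes.
\end{abstract}

{\bf AMS Classifications:} 93B10, 93B20, 65F35

{\bf Key words.} Balanced representations, output normal form, Givens rotations,
roundoff noise, Stein's equation, volume sampling

\section{INTRODUCTION}\label{Intro}

The state coordinates of a linear system determine both the conditioning of its
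Grammians and the cost of advancing its state. Let $(A,B,C)$ be a stable minimal
discrete time system, real or complex, where $A$ is $n\times n$ with $n\ge2$,
$B$ is $n\times m$ and $C$ is $d\times n$. The realization is output normal (ON)
when
\begin{equation}\label{ON}
A^*A+C^*C=\Ib_n\ .
\end{equation}
Riedel and Mullhaupt \cite{RM} write ON pairs as products of $nd$ Givens
rotations. They contrast this with the $O(n^2)$ update of the known balanced
parameterizations. Their speed is obtained by leaving the controllability
Grammian, $P$, unconstrained. We ask how much of balancing can be recovered while
the product of rotations stays short.

Let $\Sigma$ be the diagonal matrix of Hankel singular values and set
$M=\Sigma^{-1}P\Sigma^{-1}$. Every ON realization has $\det M=1$, and one with
$M=\Ib_n$ is a diagonally scaled balanced realization. For each odd $p\ge3$ we
prove that there is a complex ON realization of the same transfer function with
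\begin{equation}\label{Prod}
\begin{pmatrix}A\\ C\end{pmatrix}
=G_1G_2\cdots G_L\begin{pmatrix}\Ib_n\\ 0\end{pmatrix},
\end{equation}
where the $G_i$ are rotations in adjacent planes, $L\le(p+1)(m+d)n$, and
\[
\frac1n\tr M\le1+\frac{24}{p^2-4}\ ,\qquad
(2n^3)^{-1/p}\,\Ib_n\le M\le(2n^3)^{1/p}\,\Ib_n\ .
\]
Neither the poles nor the spread of the Hankel singular values enters these
bounds. Thus a linear number of rotations gives balance on average, and one more
logarithmic factor gives it in every direction. We also show that $M=\Ib_n$ can
require $L=\Omega(n^2)$ when $m=d=1$.

The construction has three steps. First, we make the input normal advance matrix
unitary by a change of rank at most $m$, and take an orthonormal eigenbasis $Z$.
Second, we order the columns of $Z$ by volume sampling. Third, we factor
$\Sigma^pZ=VR$ and use the unitary factor $V$ as the change of coordinates. The
Stein equations make the result fast for every column order. Most of the work is
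to show that a fixed $p$ makes it nearly balanced on average, however large $n$
is and however the Hankel singular values cluster. This is an existence theorem,
and we do not bound the cost of finding the order.

Section \ref{Cond} reviews balancing, roundoff noise and earlier fast
representations. Section \ref{Defs} states the results. Section \ref{Giv} gives
the product representation, Section \ref{Order} the ordering, and Section
\ref{Gram} the bounds on $M$. Section \ref{Noise} applies them to roundoff noise.
Section \ref{Low} contains the lower bounds.

{\em Notation:} $A^*$ is the conjugate transpose, $\|A\|$ the spectral norm and
$\|A\|_F$ the Frobenius norm. For index sets $I$ and $J$, $A_{I,J}$ is the
corresponding submatrix, and $i{:}j$ stands for $\{i,\ldots,j\}$. The coordinate
vectors are $e_i$. Hermitian matrices are compared in the semidefinite order. A
{\em rotation} is a $2\times2$ unitary matrix acting on two coordinates. It is
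{\em adjacent} if they are consecutive. The {\em stack} is the left side of
(\ref{Prod}). Logarithms are natural, and $0<\epsilon\le1$.

\section{BALANCING, ROUNDOFF NOISE AND UPDATE COST}\label{Cond}

The controllability and observability Grammians solve
\begin{equation}\label{Stein}
P-APA^*=BB^*\ ,\qquad W-A^*WA=C^*C\ .
\end{equation}
The Hankel singular values $\sigma_1\ge\cdots\ge\sigma_n>0$ are the square roots
of the eigenvalues of $PW$. A realization is balanced if $P=W=\Sigma$
\cite{Moore}, and it is ON exactly when $W=\Ib_n$.

In \cite{RM}, conditioning is measured by the product of the condition numbers of
$P$ and $W$. This product is the same for all ON realizations and for balanced
ones. They are separated by the condition number of $P$ after diagonal scaling.
For white input, $P$ is the covariance of the state, so this second number
measures the collinearity of the regressors when $C$ is estimated.

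The difference also appears in fixed point filters. In the model of Mullis and
Roberts \cite{MuRo}, each state is scaled to its standard deviation and is
rounded once per step. The errors are white and uncorrelated, and no other
rounding is counted. With $N$ states, the output noise is governed by
\begin{equation}
{\cal N}=\sum_{i=1}^NP_{ii}W_{ii}\qquad\mbox{or}\qquad
{\cal G}=\Big(\prod_{i=1}^NP_{ii}W_{ii}\Big)^{1/N}.
\end{equation}
The first applies to equal word lengths. The second applies when a fixed total of
bits is divided optimally among the states, with fractional lengths allowed. The
optimal values are known \cite{MuRo,Hwang}:
\begin{equation}\label{MRb}
{\cal N}\ge\frac1N\Big(\sum_i\sigma_i\Big)^2\ ,\qquad
{\cal G}\ge{\cal G}_{\min}\equiv\Big(\prod_i\sigma_i^2\Big)^{1/n}\quad(N=n)\ .
\end{equation}
Both bounds hold over the complex numbers. The second is Hadamard's inequality.
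For the first, omit states with $P_{ii}=0$, scale the others to $P_{ii}=1$, and
use $\sum\sigma_i\le\|W^{1/2}\|_F\|P^{1/2}\|_F$.

The classical optimal realizations have a dense $A$, and there is a large
literature on cheaper ones \cite{GL}. Hessenberg and Schur reductions remove
about half of the entries. Second order sections can be optimized separately
\cite{MuRo,JLK}. This gives a linear update cost, with optimality only within the
chosen structure. Bomar and Hung \cite{BH} make most of the $n^2$ coefficients
powers of two and observe little added noise. Every ON realization has
${\cal N}=\sum\sigma_i^2$, which can be nearly $n$ times the minimum. For lossless
systems $\Sigma=\Ib_n$, so product representations such as those of \cite{HOP}
are already balanced.

Structured matrix methods improve on $O(n^2)$ in another way. If the $\sigma_i$
are distinct, the balanced $A$ is Cauchy-like off its diagonal; see (\ref{Comm}).
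Fast polynomial arithmetic then applies it exactly in $O((m+d)n\log^2n)$
operations \cite{Ger}, though not by rotations. Multipole approximation of $A$
changes the transfer function. We know of no earlier exact realization, real or
complex, that has update cost linear in $n$ and is proved to come within a
constant factor of either bound in (\ref{MRb}) for all systems.

Several of our tools are borrowed. Eigenbases of low rank unitary perturbations
go back to Clark \cite{Clark}. Factoring $\Sigma^pZ$ is subspace iteration, and
with pivoting it is close to Stewart's QLP decomposition \cite{Stewart}. The
factorization of rank structured unitary matrices into rotations is standard
\cite{DVB}. The nested volume sampling order comes from a theorem of Lyons
\cite{Lyons}. The idea of using it as a pivot order is due to Shah and Urschel
\cite{SU}, who obtain polynomial growth in Gaussian elimination. A polynomial
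bound of that kind leads to our factor $(2n^3)^{1/p}$. The bounds that are free
of $n$ need the further estimates of Lemma \ref{Leak} and Theorem \ref{Mean}.

\section{DEFINITIONS AND MAIN RESULTS}\label{Defs}

\begin{defn}
An ON realization is {\em principal} if $P=\Sigma^2$. For any ON realization, let
$M=\Sigma^{-1}P\Sigma^{-1}$ and define the {\em excesses}
\begin{equation}
\eta_s=\frac{\sum_i\sigma_i^sM_{ii}}{\sum_i\sigma_i^s}-1\ ,\qquad s=0,1\ .
\end{equation}
\end{defn}

A principal realization exists \cite{Moore}. If $(A,B,C)$ is principal, the ON
realizations of order $n$ are
\begin{equation}\label{Rot}
(V^*AV,\ V^*B,\ CV)\ ,\qquad P=V^*\Sigma^2V\ ,\qquad V\mbox{ unitary.}
\end{equation}
Hence $\det M=1$. In terms of the eigenvalues $\mu_i$ of $M$,
\[
\eta_0=\frac1n\sum_i(\mu_i-1-\log\mu_i)\ .
\]
Thus $\eta_0$ vanishes only for principal realizations, and a small $\eta_0$ puts
all but a small fraction of the $\mu_i$ near one. Multiplying the state by
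$\Sigma^{-1/2}$ changes the two Grammians to
\begin{equation}\label{Scaled}
\Sigma^{1/2}M\Sigma^{1/2}\qquad\mbox{and}\qquad\Sigma\ .
\end{equation}
So $M$ is the relative deviation from balance. Our main result is

\begin{thm}\label{Main}
Let $p\ge3$ be odd. Every stable minimal system has a complex ON realization of
order $n$ whose stack has the form (\ref{Prod}) with at most $(p+1)(m+d)n$
adjacent rotations, and for which
\begin{equation}\label{MainEq}
\eta_0+\eta_1\le\frac{24}{p^2-4}\ ,\qquad
(2n^3)^{-1/p}\,\Ib_n\le M\le(2n^3)^{1/p}\,\Ib_n\ .
\end{equation}
\end{thm}

Both excesses are nonnegative (Lemma \ref{Parts}). Choosing $p$ gives

\begin{cor}\label{Eps}
In complex coordinates, $O(\epsilon^{-1/2}(m+d)n)$ adjacent rotations suffice for
$\eta_0,\eta_1\le\epsilon$, and $O(\epsilon^{-1}(m+d)n\log n)$ suffice for
$(1+\epsilon)^{-1}\Sigma^2\le P\le(1+\epsilon)\Sigma^2$.
\end{cor}

For fixed $\epsilon$, the first count gives a full update, including the input
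term, in $O((m+d)n)$ operations. This order cannot be improved, because the
transfer functions form a family of dimension $(m+d)n$. For adjacent rotations,
the constant must also grow as $\epsilon$ decreases:

\begin{thm}\label{Lower}
Let $w\ge1$ be an integer and $n\ge3w$. There is a real stable minimal system of
order $n$ with $m=d=1$ such that every real or complex ON realization of order
$n$ with $\eta_0\le e^{-60w}$ satisfies
\begin{equation}\label{LowEq}
\sum_{k=1}^{n-1}\rank A_{k+1:n,\,1:k}\ \ge\ nw/12\ .
\end{equation}
Any representation (\ref{Prod}) of its stack by adjacent rotations has
$L\ge nw/12$.
\end{thm}

\section{GIVENS PRODUCT REPRESENTATIONS}\label{Giv}

In Sections \ref{Giv}--\ref{Gram}, $(A,B,C)$ is a fixed principal realization,
while $P$, $M$ and $\eta_s$ refer to (\ref{Rot}). Set
$\hat A=\Sigma^{-1}A\Sigma$. By (\ref{Stein}), $\Ib_n-\hat A\hat A^*$ has rank at
most $m$. Take a polar decomposition $\hat A=(\hat A\hat A^*)^{1/2}U$ with $U$
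unitary. Then $\rank(\hat A-U)\le m$. Write $U=Z\Lambda Z^*$ with $Z$ unitary and
$\Lambda$ diagonal. This is the step at which a real system acquires complex
coordinates. We define $V$ by the QR factorization
\begin{equation}\label{QR}
\Sigma^pZ=VR\ .
\end{equation}
The order of the columns of $Z$ is left open until Section \ref{Order}.

\begin{lem}\label{Rank}
Let $p=2q-1$ with $q\ge1$ an integer. Then $V^*AV$ is the sum of an upper
triangular matrix and a matrix of rank at most $q(m+d)-d$.
\end{lem}

\Prf
By (\ref{ON}) and (\ref{Stein}),
\begin{align}
A\Sigma^2-\Sigma^2A&=A\Sigma^2(A^*A+C^*C)-(A\Sigma^2A^*+BB^*)A\nonumber\\
&=A\Sigma^2C^*C-BB^*A\ .\label{Comm}
\end{align}
This has rank at most $m+d$. By telescoping,
$\Sigma^{-2(q-1)}A\Sigma^{2(q-1)}-A$ has rank at most $(q-1)(m+d)$. One more
conjugation by $\Sigma$ gives $\Sigma^{-p}A\Sigma^p=U+E$, with
$\rank E\le(q-1)(m+d)+m$. Since $V=\Sigma^pZR^{-1}$,
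\[
V^*AV=R\Lambda R^{-1}+RZ^*EZR^{-1}\ ,
\]
and the first term is upper triangular.
\eopp

The next lemma is of the kind found in \cite{DVB}. We prove it to fix the count.

\begin{lem}\label{Fact}
Let $Q$ be $(n+d)\times n$ with orthonormal columns, and let $w\ge d\ge1$. If
$\rank Q_{k+1:n+d,\,1:k}\le w$ for all $k\le n$, then $Q$ has the form
(\ref{Prod}) with at most $2wn$ adjacent rotations.
\end{lem}

\Prf
Take $k=n+d-w-1,\ldots,1$ in decreasing order. At step $k$, the earlier steps
have mixed only rows below row $k$, so the rank hypothesis for $k$ still holds.
The rows $k+1,\ldots,k+w+1$ are therefore dependent in columns $1{:}k$. With $w$
adjacent rotations on these rows, we move a unit left null vector to the last
coordinate vector. Row $k+w+1$ then vanishes in columns $1{:}k$, and later steps
do not touch it. After at most $wn$ rotations, $Q_{ij}=0$ for $i>j+w$.

Now take $j=1,\ldots,n$, and suppose the earlier columns are
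$e_1,\ldots,e_{j-1}$. By orthogonality, column $j$ is supported in rows $j$ to
$\min(j+w,n+d)$. There are at least two such rows, and at most $w$ adjacent
rotations on them turn the column into $e_j$. The earlier columns and the band
are preserved.
\eopp

Lemmas \ref{Rank} and \ref{Fact}, with $w=q(m+d)$, give

\begin{cor}\label{Fast}
For odd $p\ge1$ and every order of the columns of $Z$, the stack of $V^*AV$ and
$CV$ has the form (\ref{Prod}) with at most $(p+1)(m+d)n$ adjacent rotations.
\end{cor}

\section{VOLUME SAMPLED ORDERINGS}\label{Order}

Let $H$ be a $k$ dimensional subspace of ${\mathbb C}^n$, and let the rows of $Y$
be an orthonormal basis of $H$. The determinantal measure of $H$ gives the
probability $|\det Y_{1:k,I}|^2$ to each set $I$ of $k$ indices. We use the
following theorem of Lyons \cite{Lyons}, in the coupling form provided by
Strassen's theorem; see \cite[Section 2.4 and Theorem 2.7]{Lyons2}.

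\begin{thm}\label{Ly}
If $H\subset H'$, there is a random pair of sets $I\subset I'$ whose marginal
laws are the determinantal measures of $H$ and $H'$.
\end{thm}

As in \cite{SU}, apply this to the spans of the first $k$ and the first $k+1$
rows of $Z$, and join the couplings into a Markov chain. The result is a random
chain $I_1\subset\cdots\subset I_n$ with
\begin{equation}\label{Law}
\Pr(I_k=I)=|\det Z_{1:k,I}|^2\ .
\end{equation}
In (\ref{QR}), we list the columns of $Z$ in the order in which they enter the
chain. Expectations below are over this order.

Let $S_k$ be the span of the first $k$ columns of $V$. It is the range of
$\Sigma^pZ_{1:n,I_k}$. The matrix $Z_{1:k,I_k}$ is invertible with probability
one, so for $1\le k<n$,
\begin{equation}\label{Graph}
S_k={\rm range}\begin{pmatrix}\Ib_k\\ K^{(k)}\end{pmatrix},\qquad
S_k^\perp={\rm range}\begin{pmatrix}-K^{(k)*}\\ \Ib_{n-k}\end{pmatrix}.
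\end{equation}
We index the rows of $K^{(k)}$ by $b>k$ and its columns by $a\le k$. Then
\[
K^{(k)}_{ba}=(\sigma_b/\sigma_a)^p\,
\big(Z_{1:n,I_k}Z_{1:k,I_k}^{-1}\big)_{ba}\ .
\]

\begin{lem}\label{Minor}
For sets $\beta\subset k{+}1{:}n$ and $\alpha\subset1{:}k$ of equal size,
\[
\Ex|\det K^{(k)}_{\beta,\alpha}|^2\le
\prod_{b\in\beta}\sigma_b^{2p}\prod_{a\in\alpha}\sigma_a^{-2p}\ .
\]
\end{lem}

\Prf
Let $J$ be obtained from $1{:}k$ by replacing $\alpha$ with $\beta$. Apart from
the powers of $\sigma$, the minor has modulus
$|\det Z_{J,I_k}|/|\det Z_{1:k,I_k}|$. By (\ref{Law}), the mean square of this
ratio is at most $\sum_I|\det Z_{J,I}|^2$. The sum is one by the Cauchy--Binet
formula.
\eopp

This cancellation is the usual one in volume sampling \cite{DRVW}. We shall use
it for minors of all sizes at once. For any unitary $V$ and $1\le j,k<n$, define
\begin{equation}
\Delta(j,k)=\min(j,k)-\sum_{a\le j}\sum_{i\le k}|V_{ai}|^2\ .
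\end{equation}
The matrix $(|V_{ai}|^2)$ is doubly stochastic, so $\Delta(j,k)\ge0$. It measures
how far $S_k$ and the span of $e_1,\ldots,e_j$ are from being nested.

\begin{lem}\label{Leak}
For the volume sampled order, $\Ex\Delta(j,k)\le2\gamma(j,k)$, where
\[
\gamma(j,k)^2=\Big(\sum_{a\le\min(j,k)}\sigma_a^{-2p}\Big)
\Big(\sum_{b>\max(j,k)}\sigma_b^{2p}\Big)\ .
\]
\end{lem}

\Prf
Let $K$ be the submatrix of $K^{(k)}$ with rows $b>\max(j,k)$ and columns
$a\le\min(j,k)$, and let $\kappa_i$ be its singular values.

If $j\le k$, then $\Delta(j,k)=\sum_{a\le j}\dist(e_a,S_k)^2$. The first $j$
columns of the basis of $S_k$ in (\ref{Graph}) have Gram matrix $\Ib_j+K^*K$, and
their first $j$ rows form $\Ib_j$. The orthogonal projection onto their span
therefore has leading block $(\Ib_j+K^*K)^{-1}$. The span lies in $S_k$, so
\begin{equation}\label{Logdet}
\Delta(j,k)\le\sum_i\frac{\kappa_i^2}{1+\kappa_i^2}\le\log\det(\Ib+K^*K)\ .
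\end{equation}
If $j>k$, then $\Delta(j,k)=\sum_{b>j}\dist(e_b,S_k^\perp)^2$. The last $n-j$
columns of the basis of $S_k^\perp$ have Gram matrix $\Ib_{n-j}+KK^*$, and the
same argument gives (\ref{Logdet}).

Now $\det(\Ib+K^*K)$ is the sum of the squared moduli of all the minors of $K$,
including the empty one. The $r$th elementary symmetric function of nonnegative
numbers $x_i$ is at most $(\sum x_i)^r/r!$. By Lemma \ref{Minor},
\[
\Ex\det(\Ib+K^*K)\le\sum_{r\ge0}\frac{\gamma^{2r}}{(r!)^2}
\le\Big(\sum_{r\ge0}\frac{\gamma^r}{r!}\Big)^2=e^{2\gamma}\ .
\]
Jensen's inequality completes the proof.
\eopp

The entries of $K$ alone would give $\gamma^2$ in place of $2\gamma$. That bound
is quadratic in the size of a cluster of Hankel singular values. The bound
$2\gamma$ is linear in it, and this is what removes $n$ from the excesses.

\section{BOUNDS ON THE CONTROLLABILITY GRAMMIAN}\label{Gram}

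We first express the excesses through $\Delta$. The formula is a discrete case of
Hoeffding's covariance identity. Put $T_s=\sum_i\sigma_i^s$.

\begin{lem}\label{Parts}
For every unitary $V$ and $s=0,1$,
\begin{equation}\label{PartsEq}
T_s\,\eta_s=\sum_{j,k=1}^{n-1}(\sigma_j^2-\sigma_{j+1}^2)
(\sigma_{k+1}^{s-2}-\sigma_k^{s-2})\,\Delta(j,k)\ ,
\end{equation}
and every term is nonnegative.
\end{lem}

\Prf
Let $D_{ai}=|V_{ai}|^2-\delta_{ai}$. By (\ref{Rot}),
$T_s\eta_s=\sum_{a,i}D_{ai}\sigma_a^2\sigma_i^{s-2}$. Substitute
\[
\sigma_a^2=\sigma_n^2+\sum_{a\le j<n}(\sigma_j^2-\sigma_{j+1}^2)\ ,\qquad
\sigma_i^{s-2}=\sigma_1^{s-2}+\sum_{k<i}(\sigma_{k+1}^{s-2}-\sigma_k^{s-2})\ .
\]
The rows and columns of $D$ sum to zero, so the constant terms drop out. Finally,
$\sum_{a\le j}\sum_{i>k}D_{ai}=\Delta(j,k)$.
\eopp

\begin{thm}\label{Mean}
For $p\ge3$ and the volume sampled order,
\[
\Ex\eta_0\le\frac8{p^2-4}\ ,\qquad\Ex\eta_1\le\frac4{p^2-4}\ .
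\]
\end{thm}

\Prf
Let $y_i=-p\log\sigma_i$, a nondecreasing sequence. The coefficient of
$\Delta(j,k)$ in (\ref{PartsEq}) is
\[
\frac{2(2-s)}{p^2}\int_{y_j}^{y_{j+1}}\!\int_{y_k}^{y_{k+1}}f(u,v)\,dv\,du\ ,
\qquad f(u,v)=e^{((2-s)v-2u)/p}\ .
\]
Define
\[
X(t)=e^{-st/p}\sum_{y_a\le t}e^{-2(t-y_a)}\ ,\qquad
Y(t)=e^{-st/p}\sum_{y_b>t}e^{-2(y_b-t)}\ .
\]
Termwise integration over the line gives $\int X=T_s/(2+s/p)$ and
$\int Y=T_s/(2-s/p)$.

Put $x=v-u$, $t=\min(u,v)$ and $\theta=(2-s/2)/p<1$. Then
$f=e^{\theta x}e^{-s(u+v)/(2p)}$. For $y_j<u<y_{j+1}$ and $y_k<v<y_{k+1}$, the two
sums in $\gamma(j,k)^2$ run over $y_a\le t$ and over $y_b>t+|x|$. Hence
\[
f(u,v)\,\gamma(j,k)=e^{\theta x-|x|}\sqrt{X(t)\,Y(t+|x|)}\ .
\]
We apply Lemma \ref{Leak} and enlarge the union of these disjoint rectangles to
the whole plane. The change from $(u,v)$ to $(t,x)$ preserves area. The
Cauchy--Schwarz inequality in $t$ and the integral
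$\int e^{\theta x-|x|}dx=2/(1-\theta^2)$ give
\[
T_s\,\Ex\eta_s\le\frac{4(2-s)}{p^2}\cdot\frac2{1-\theta^2}\cdot
\frac{T_s}{\sqrt{4-s^2/p^2}}\ .
\]
For $s=0$ this is the claim. For $s=1$ it reads
$\Ex\eta_1\le4/\big((p^2-\frac94)\sqrt{1-1/(4p^2)}\big)$, and the denominator is
at least $p^2-\frac52$.
\eopp

For the extreme eigenvalues of $M$, we bound a $p$th power and then take a root.

\begin{lem}\label{Ext}
Let $F=\|\Sigma^pV\Sigma^{-p}\|_F^2+\|\Sigma^{-p}V\Sigma^p\|_F^2$ with $p\ge1$.
Then $F^{-1/p}\Ib_n\le M\le F^{1/p}\Ib_n$. For the volume sampled order,
$\Ex F\le n^3$.
\end{lem}

\Prf
Since $P^{\pm p}=V^*\Sigma^{\pm2p}V$, we have $P^p\le F\Sigma^{2p}$ and
$P^{-p}\le F\Sigma^{-2p}$. The power $1/p$ preserves the order of positive
matrices, by the L\"owner--Heinz theorem \cite{Bhatia}. This proves the first
statement.

The entries of $\Sigma^pV\Sigma^{-p}$ on and below the diagonal contribute at
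most $\|V\|_F^2=n$ to $F$. Let $a<i$. Column $i$ of $V$ is a unit vector in
$S_{i-1}^\perp$. By (\ref{Graph}), $|V_{ai}|$ is at most the norm of column $a$ of
$K^{(i-1)}$. Lemma \ref{Minor} gives
\[
\Ex|V_{ai}|^2\le(n-i+1)(\sigma_i/\sigma_a)^{2p}\ .
\]
Likewise, the entries of $\Sigma^{-p}V\Sigma^p$ on and above the diagonal
contribute at most $n$. Let $b>i$. Column $i$ of $V$ is a unit vector in $S_i$, so
$|V_{bi}|$ is at most the norm of row $b$ of $K^{(i)}$, and
\[
\Ex|V_{bi}|^2\le i\,(\sigma_b/\sigma_i)^{2p}\ .
\]
Summing, $\Ex F\le2n+2\sum_ki_k$ with $i_k=k(n-k)$. This equals $(n^3+5n)/3$,
which is at most $n^3$ for $n\ge2$.
\eopp

\noindent{\em Proof of Theorem \ref{Main}:}\,
The two nonnegative random variables $(p^2-4)(\eta_0+\eta_1)/12$ and $F/n^3$ each
have mean at most one. For some order, their sum is at most two. That order
satisfies (\ref{MainEq}), and Corollary \ref{Fast} gives the number of rotations.
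\eopp

\section{LOW NOISE REALIZATIONS}\label{Noise}

We return to the noise model of Section \ref{Cond}.

\begin{thm}\label{NoiseThm}
Every stable minimal system has the following exact realizations. Each can be
updated in $O(\epsilon^{-1/2}(m+d)n)$ arithmetic operations.

a) A complex ON realization of order $n$ with
${\cal G}\le(1+\epsilon){\cal G}_{\min}$.

b) A complex realization of order $n$ with
${\cal N}\le(1+\epsilon)(\sum\sigma_i)^2/n$.

c) If the system is real, a real stable realization of order $2n$ with
${\cal N}\le(1+\epsilon)(\sum\sigma_i)^2/(2n)$.

\noindent Each is within the factor $1+\epsilon$ of the bound (\ref{MRb}) for its
order.
\end{thm}

\Prf
Begin with the realization of Corollary \ref{Eps} having
$\eta_0,\eta_1\le\epsilon$. The inequality of the means gives a):
\begin{equation}\label{AMGM}
{\cal G}/{\cal G}_{\min}=\Big(\prod_iM_{ii}\Big)^{1/n}\le1+\eta_0\ .
\end{equation}

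For b), rescale as in (\ref{Scaled}). The Grammians now have traces
$(1+\eta_1)T_1$ and $T_1$. Next we equalize the diagonal of $P$, as in the
classical synthesis \cite{MuRo,Hwang}. If one diagonal entry is above the mean
and another is below it, a real rotation in their plane brings one of them to the
mean. After at most $n-1$ such rotations, ${\cal N}=\tr P\,\tr W/n$. We keep the
scaling and these rotations as separate factors on both sides of the fast update.
They add $O(n)$ operations.

For c), regard the rescaled complex state $x$ as $2n$ real states. Use real inputs
and the output ${\rm Re}\,Cx$. The matrices $CA^kB$ are real, so the transfer
function is unchanged. The traces of the Grammians are still
$\sum_k\|A^kB\|_F^2$ and $\sum_k\|CA^k\|_F^2$. Equalizing the $2n$ variances by
real rotations gives ${\cal N}=(1+\eta_1)T_1^2/(2n)$.
\eopp

For ${\cal G}$, an explicit order is available at the cost of more rotations.

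\begin{thm}\label{Pivot}
Let $p\ge1$ be odd, and compute (\ref{QR}) with ordinary column pivoting. The
resulting complex ON realization uses at most $(p+1)(m+d)n$ adjacent rotations
and has ${\cal G}\le n^{1/p}{\cal G}_{\min}$.
\end{thm}

\Prf
The count is Corollary \ref{Fast}. Pivoting on the largest remaining column gives
$|R_{ij}|\le|R_{ii}|$. Also $P^p=V^*\Sigma^{2p}V=RR^*$. By Jensen's inequality,
$(P_{ii})^p\le(P^p)_{ii}\le n|R_{ii}|^2$. Multiply over $i$ and use
$\prod|R_{ii}|^2=\prod\sigma_i^{2p}$.
\eopp

\section{LOWER BOUNDS}\label{Low}

The coordinates in \cite{RM} are determined by $(A,C)$ alone. No choice of that
kind can have bounded excess.

\begin{lem}\label{Blind}
Let $(A,C)$ be a stable ON pair with $d<n$ and with distinct eigenvalues. Then
${\cal G}/{\cal G}_{\min}$ and $\eta_0$ are unbounded as $B$ ranges over the
complex vectors for which $(A,B)$ is controllable. If $A$ and its eigenvalues are
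real, then real vectors suffice.
\end{lem}

\Prf
A stable diagonal $A$ would have $\rank(\Ib_n-A^*A)=n>d$. Therefore some
eigenvector $x$ has two nonzero coordinates, $i$ and $j$. It can be taken real in
the real case. Controllable vectors are dense. As $B\to x$, the Grammian $P$ tends
to a positive multiple of $xx^*$. By Fischer's inequality,
\[
({\cal G}_{\min}/{\cal G})^n=\frac{\det P}{\prod_kP_{kk}}
\le1-\frac{|P_{ij}|^2}{P_{ii}P_{jj}}\ \longrightarrow\ 0\ .
\]
The statement for $\eta_0$ follows from (\ref{AMGM}).
\eopp

Theorem \ref{Lower} allows the coordinates to depend on the whole system. Its
examples are bilinear transforms of the scalar balanced form of Ober \cite{Ober}.

\medskip\noindent{\em Proof of Theorem \ref{Lower}:}\,
Put $\ell=3w$, $\tau=e^{-10w}$ and $\delta=\tau/(2\ell^2)$. Divide the indices
into consecutive blocks of length $\ell$, the last possibly shorter. For
$i=h\ell+r$ with $1\le r\le\ell$, set $\sigma_i=\zeta^h(2\ell-r)$, where
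$0<\zeta<1/2$. This sequence is strictly decreasing. Let ${\bf1}$ be the vector of
ones, and let $\Gamma_{ij}=\delta\sigma_i/(\sigma_i+\sigma_j)$. Then
\begin{equation}\label{Lyap}
\Gamma+\Gamma^*=\delta{\bf11}^*\ ,\qquad
\Gamma\Sigma^2+\Sigma^2\Gamma^*=\delta\,\Sigma{\bf11}^*\Sigma\ .
\end{equation}
The Cauchy matrix $(1/(\sigma_i+\sigma_j))$ is positive definite, so $\Gamma$ has
positive eigenvalues. With $\Phi=(\Ib_n+\Gamma)^{-1}$, define
\[
A=2\Phi-\Ib_n\ ,\qquad B=\sqrt{2\delta}\,\Phi\Sigma{\bf1}\ ,\qquad
C=\sqrt{2\delta}\,{\bf1}^*\Phi\ .
\]
This system is stable. By (\ref{Lyap}), its Grammians are $P=\Sigma^2$ and
$W=\Ib_n$. It is therefore minimal and principal.

As $\zeta\to0$, $\Gamma$ and $A$ tend to block upper triangular matrices. Each
full diagonal block of $A$ tends to $2(\Ib_\ell+\delta H)^{-1}-\Ib_\ell$, where
\begin{equation}\label{Hdef}
H_{rt}=\frac{2\ell-r}{(2\ell-r)+(2\ell-t)}\ ,\qquad1\le r,t\le\ell\ .
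\end{equation}
We have $\|H\|\le\ell$ and $H+H^*\ge0$, so $\|(\Ib_\ell+\delta H)^{-1}\|\le1$. The
limiting block thus differs from $\Ib_\ell-2\delta H$ by at most
$2\delta^2\ell^2=\delta\tau$ in norm.

Call $k=h\ell+r$ {\em central} if it lies in a full block and $w\le r\le2w$. There
are at least $w\lfloor n/\ell\rfloor\ge n/6$ central indices. For each of them,
Lemma \ref{Cauchy} shows that the limit of $A_{k+1:k+w,\,k-w+1:k}$ has smallest
singular value at least $2\delta\tau-\delta\tau$. Fix $\zeta$ so small that, for
all central $k$, the $w$th singular value of $A_{k+1:n,\,1:k}$ is at least
$\mu=\delta\tau/2$.

Now consider any ON realization (\ref{Rot}). Let $\Pi_k$ project orthogonally onto
the span of the first $k$ columns of $V$, and $E_k$ onto the span of
$e_1,\ldots,e_k$. Since $\|A\|\le1$,
\[
\|(\Ib_n-\Pi_k)A\Pi_k-(\Ib_n-E_k)AE_k\|\le2\|\Pi_k-E_k\|_F
=2\sqrt{2\Delta(k,k)}\ .
\]
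Call a central $k$ {\em deficient} if $(V^*AV)_{k+1:n,\,1:k}$ has rank less than
$w$. For such $k$ the left side is at least $\mu$, so $\Delta(k,k)\ge\mu^2/8$. The
coefficient of $\Delta(k,k)$ in (\ref{PartsEq}), for $s=0$, is
\[
\Big(\frac{\sigma_k}{\sigma_{k+1}}-\frac{\sigma_{k+1}}{\sigma_k}\Big)^2
\ge\frac1{4\ell^2}\ .
\]
If at least $n/12$ indices were deficient, we would have
\[
\eta_0\ge\frac{\mu^2}{384\,\ell^2}=\frac{e^{-40w}}{6144\,(3w)^6}
\ge e^{-46w-10}>e^{-60w}\ .
\]
Here we used $6144\cdot3^6<e^{16}$ and $w\le e^{w-1}$. So at least $n/12$ central
indices have rank at least $w$, which is (\ref{LowEq}).

Finally, partition square matrices after index $k$. The identity
$(XY)_{21}=X_{21}Y_{11}+X_{22}Y_{21}$ shows that the rank of the lower left block
is subadditive over products. For an adjacent rotation, this rank is at most one,
and it is zero unless the rotation acts on $k$ and $k+1$. Hence $L$ is at least
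the sum in (\ref{LowEq}).
\eopp

\section{DISCUSSION}

The Givens product representations of \cite{RM} can be made nearly balanced if
the coordinates are complex and are allowed to depend on $B$. The resulting
realizations have the following properties.

1) The transfer function is exact, the order is minimal, and the observability
Grammian is the identity.

2) For fixed $\epsilon$, balance on average costs $O((m+d)n)$ rotations. Balance
in every direction costs $O((m+d)n\log n)$.

3) No bound depends on the distance of the poles from the unit circle, on
$\sigma_1/\sigma_n$, or on gaps between the $\sigma_i$.

\medskip
For scalar systems, the worst case number of adjacent rotations needed for
$\eta_0\le\epsilon$ lies between the orders $n\min\{n,\log(1/\epsilon)\}$ and
$n\min\{n,\epsilon^{-1/2}\}$, when $n\ge3$ and $\epsilon\le e^{-60}$. It is
therefore of order $n$ for each such fixed $\epsilon$, and of order $n^2$ for
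exact balance. We have not determined the dependence on $\epsilon$ between these
bounds. The lower bound does not cover rotations in arbitrary planes. Nor do we
know whether the factor $\log n$ is needed for balance in every direction.

For real systems, our order may separate conjugate eigenvectors of $U$, and we do
not obtain a real realization of order $n$. Theorem \ref{NoiseThm}c) gives a real
one of order $2n$ for equal word lengths. All the constructions start from a
balanced realization and assume that the preprocessing is exact. The noise bounds
concern the rounding of the states. An implementation that also rounds inside the
product (\ref{Prod}) needs a separate analysis.

\section{APPENDIX A: A CAUCHY MATRIX ESTIMATE}

\begin{lem}\label{Cauchy}
Let $H$ be given by (\ref{Hdef}) with $\ell=3w$, and let $w\le r\le2w$. The
smallest singular value of $H_{r+1:r+w,\,r-w+1:r}$ is at least $e^{-10w}$.
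\end{lem}

\Prf
The submatrix is ${\rm diag}(x_i)\,Y$ with $Y_{ij}=1/(x_i+y_j)$. The $x_i$ are $w$
consecutive integers between $1$ and $6w$, and so are the $y_j$. It suffices to
bound $\|Y^{-1}\|$. The inversion formula for Cauchy matrices \cite{Sch} gives
\[
|(Y^{-1})_{ji}|=\frac{\prod_t(x_i+y_t)\,\prod_t(x_t+y_j)}
{(x_i+y_j)\prod_{t\ne i}|x_i-x_t|\,\prod_{t\ne j}|y_j-y_t|}\ .
\]
After $x_i+y_j$ is cancelled, the numerator is at most $(12w)^{2w-1}$. Each
product in the denominator has the form $(i-1)!\,(w-i)!$. This is at least
$(w-1)!/2^{w-1}\ge(w/(2e))^{w-1}$. Therefore
\[
\|Y^{-1}\|\le12w^2(24e)^{2w-2}\le(48e)^{2w}\le e^{10w}\ ,
\]
where we used $w\le2^{w-1}$ and $48<e^4$.
\eopp

\begin{thebibliography}{99}

\bibitem{Bhatia} R.~Bhatia, {\em Matrix Analysis}, Springer, 1997, Chapter V.

\bibitem{BH} B.~W.~Bomar and J.~C.~Hung, Minimum roundoff noise digital filters
with some power-of-two coefficients, {\em IEEE Trans. Circuits Syst.} 31 (1984).

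\bibitem{Clark} D.~N.~Clark, One dimensional perturbations of restricted shifts,
{\em J. Analyse Math.} 25 (1972).

\bibitem{DVB} S.~Delvaux and M.~Van Barel, Unitary rank structured matrices,
{\em J. Comput. Appl. Math.} 215 (2008).

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang, Matrix
approximation and projective clustering via volume sampling, {\em Theory of
Computing} 2 (2006).

\bibitem{Ger} A.~Gerasoulis, A fast algorithm for the multiplication of
generalized Hilbert matrices with vectors, {\em Math. Comp.} 50 (1988).

\bibitem{GL} M.~Gevers and G.~Li, {\em Parametrizations in Control, Estimation
and Filtering Problems: Accuracy Aspects}, Springer, 1993.

\bibitem{HOP} B.~Hanzon, M.~Olivi and R.~L.~M.~Peeters, Balanced realizations of
discrete-time stable all-pass systems and the tangential Schur algorithm,
{\em Linear Algebra Appl.} 418 (2006); arXiv:1012.3272.

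\bibitem{Hwang} S.~Y.~Hwang, Minimum uncorrelated unit noise in state-space
digital filtering, {\em IEEE Trans. Acoust. Speech Signal Process.} 25 (1977).

\bibitem{JLK} L.~B.~Jackson, A.~G.~Lindgren and Y.~Kim, Optimal synthesis of
second-order state-space structures for digital filters, {\em IEEE Trans.
Circuits Syst.} 26 (1979).

\bibitem{Lyons} R.~Lyons, Determinantal probability measures, {\em Publ. Math.
IH\'ES} 98 (2003); arXiv:math/0204325.

\bibitem{Lyons2} R.~Lyons, Determinantal probability: basic properties and
conjectures, {\em Proc. Int. Congress of Mathematicians}, Seoul, 2014;
arXiv:1406.2707.

\bibitem{Moore} B.~C.~Moore, Principal component analysis in linear systems:
controllability, observability, and model reduction, {\em IEEE Trans. Automat.
Control} 26 (1981).

\bibitem{MuRo} C.~T.~Mullis and R.~A.~Roberts, Synthesis of minimum roundoff
noise fixed point digital filters, {\em IEEE Trans. Circuits Syst.} 23 (1976).

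\bibitem{Ober} R.~J.~Ober, Balanced realizations: canonical form,
parametrization, model reduction, {\em Int. J. Control} 46 (1987).

\bibitem{RM} K.~S.~Riedel and A.~P.~Mullhaupt, Orthonormal representations for
output system pairs, arXiv:1803.06571.

\bibitem{Sch} S.~Schechter, On the inversion of certain matrices, {\em Math.
Tables Aids Comput.} 13 (1959).

\bibitem{SU} R.~Shah and J.~Urschel, Entry growth in Gaussian elimination,
arXiv:2608.19189 (2026).

\bibitem{Stewart} G.~W.~Stewart, The QLP approximation to the singular value
decomposition, {\em SIAM J. Sci. Comput.} 20 (1999).

\end{thebibliography}
\end{document}
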